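# Exact Conditions for Arrow-Type Impossibility on Cyclic Modal Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagai and Ono proved that unanimity and a neutrality axiom force dictatorship for agendas of iterated modal formulas on two families of cyclic Kripke frames. The frames depend on integers $r>k\ge1$ and a set $A\subseteq\mathbb Z/r\mathbb Z$. Their theorem assumes $\gcd(r,k)=1$, $k<r/3$ and $\{0,k\}\subseteq A\subseteq[0,k]$, together with a symmetry condition for the second family.

For three or more individuals, we give a necessary and sufficient condition that covers every frame of the first family and every symmetric frame of the second. When $\gcd(r,k)=1$, it says that $A$ is a proper subset whose differences generate the group. Under this condition unanimity is redundant. Neutrality is not, because the unanimous independent rules are exactly the oligarchies.

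We then obtain dictatorship from unanimity and independence alone for other agendas in the same one-variable language. In particular, this holds for the agenda of all modal words on the second family whenever $\{0,k\}\subseteq A\subseteq[0,k]$ and $r>11k^2$, with no symmetry or coprimality assumption. The main tool is a semantic reduction theorem for asymmetric frames, derived from the structure of iterated sumsets.

## 1 Introduction

Which Kripke frames force a group to have a dictator? Proposition-wise voting can turn consistent individual judgments into an inconsistent collective one [9]. General theorems describe the logical interconnections under which only dictatorships avoid this problem [3, 4, 6, 14]. For modal judgments, these interconnections depend on the frame, and it takes a separate argument to decide whether a given frame produces them.

Nagai and Ono [11] gave such an argument for agendas in which every formula contains a modal operator. They considered two families of frames on $\mathbb Z/r\mathbb Z$, with a step $k$ and a set of offsets $A$. Their main theorem assumes

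$$\gcd(r,k)=1,\qquad 3k<r,\qquad \{0,k\}\subseteq A\subseteq[0,k], \tag{1}$$

and, for the second family, the symmetry $A=k-A$. It shows that these frames are *impossibility frames*. This combinatorial property makes every rule satisfying Unanimity and Positive-Negative Neutrality dictatorial.

That result leaves three questions. First, (1) is only a sufficient condition, and for given $r$ and $k$ it covers fewer than $2^{r/3}$ of the $2^r$ sets $A$. Second, Arrow's theorem [1] needs no neutrality axiom, so one would like a modal theorem that uses only Unanimity and Independence. Third, the analysis of the second family rests on a reduction of $\Box\Diamond\Box$ to $\Box$ that requires symmetry. We address all three.

**Our contributions.**

1. **A classification for all parameters.** For every frame of the first family and every symmetric frame of the second, we determine when the agendas of [11] force dictatorship among three or more individuals. If $\gcd(r,k)=1$, the condition is that $A\ne\mathbb Z/r\mathbb Z$ and $A-A$ generates the group. On the frames that force dictatorship, Neutrality alone already does so, while Unanimity and Independence allow exactly the oligarchies. (Theorem 3)

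2. **The impossibility frames in the coprime case.** In the same setting with $\gcd(r,k)=1$, we also classify the impossibility frames in the sense of [11]. The frames that force dictatorship without having that property are precisely those arising from finite projective geometries. (Theorem 4)

3. **Impossibility without neutrality.** We derive dictatorship from Unanimity and Independence for the agenda of all modal words in three settings. (Theorem 5)
   - On symmetric frames of the second family with $\gcd(r,k)=1$, we obtain an exact condition.
   - On the second family with $\{0,k\}\subseteq A\subseteq[0,k]$ and $r>11k^2$, neither symmetry nor coprimality is needed. Four words already suffice.
   - On the first family, (1) together with $r>4k$ suffices.

4. **Semantic reduction without symmetry.** For the second family with $\{0,k\}\subseteq A\subseteq[0,k]$, we construct a block of operators in front of which $\Box\Diamond$ acts as a shift. (Theorem 1) A separate counting argument removes symmetry throughout the range (1), under the axioms of [11], once their agenda is closed under modal subformulas. (Theorem 6)

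Theorems 3 and 4 contain the main theorem of [11]. Appendix A describes the earlier ideas on which our proofs draw.

## 2 Preliminaries

We use the setting of [11]. Subsection 2.1 fixes the language and the frames, and Subsection 2.2 fixes the agendas and axioms.

### 2.1 Modal logic

**Words and semantics.** A *word* is a formula $\alpha_1\cdots\alpha_jp$ with $j\ge1$ and each $\alpha_i\in\{\Box,\Diamond\}$. Let $(W,R)$ be a finite frame with a designated world $w_0$, and let $R(w)$ be the set of successors of $w$. For $X\subseteq W$, put

$$\Box X=\{w: R(w)\subseteq X\},\qquad \Diamond X=\{w:R(w)\cap X\neq\varnothing\}.$$

A valuation $V\subseteq W$ *satisfies* $\alpha_1\cdots\alpha_jp$ if $w_0\in\alpha_1\cdots\alpha_jV$. We write $\Phi\equiv\Psi$ when the same valuations satisfy both formulas, and we identify equivalent words.

The *dual* of a word is obtained by exchanging $\Box$ and $\Diamond$. A valuation satisfies the dual exactly when its complement falsifies the original word.

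**Frame classes.** Fix $r>k\ge1$, let $G=\mathbb Z/r\mathbb Z$, and let $A\subseteq G$ be nonempty. Write $H$ for the subgroup generated by $k$, and $[a,b]$ for the set of residues of $a,\dots,b$.

- **Frame 1** has $W=\{x\}\sqcup G$ and $w_0=x$, with $R(x)=A$ and $R(w)=\{w+k\}$ for $w\in G$.
- **Frame 2** has $W=G$ and $w_0=0$, with $R(w)=w+A$.

We call $A$ *$k$-symmetric* if $A=k-A$, and *anchored* if $\{0,k\}\subseteq A\subseteq[0,k]$. On both frames, $W$ satisfies every word and $\varnothing$ satisfies none. On Frame 2, both operators commute with translations.

### 2.2 Judgment aggregation

**Agendas.** An *agenda* is a set of words together with their negations. We list only the words. The agendas of [11] are

$$\Gamma_1=\{\Box^jp\}_{j\ge1},\qquad \Gamma_2=\{(\Box\Diamond)^j\Box p\}_{j\ge0}.$$

We also use the agenda $\Gamma_{\rm all}$ of all words, and the closure of $\Gamma_2$ under modal subformulas,

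$$\Gamma_{\rm alt}=\{\Box p,\ \Diamond\Box p,\ \Box\Diamond\Box p,\ \dots\}.$$

Up to negation, $\Gamma_{\rm alt}$ is generated from $\Box p$ by iterating the single operator $\Box\neg$.

A set of formulas is *consistent* if some valuation satisfies it. A *rational judgment* is the set of all agenda formulas satisfied by one valuation. We write $\mathcal J$ for the set of rational judgments, and we often specify a judgment by giving a valuation.

**Rules and axioms.** Let $N=\{1,\dots,n\}$ with $n\ge3$. The third individual is needed only for counterexamples, so all sufficient conditions below also hold for $n=2$. A *rule* is a map $\mathcal J^N\to\mathcal J$.

- A rule is **independent** if each word $\Phi$ of the agenda has a function $f_\Phi:2^N\to\{0,1\}$ giving the collective verdict from the set of individuals who accept $\Phi$.
- It is **unanimous** if it accepts every formula that everyone accepts. For an independent rule, this means $f_\Phi(N)=1$ and $f_\Phi(\varnothing)=0$.
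- It is **neutral** if it is independent and every $f_\Phi$ is self-dual, that is, $f_\Phi(N\setminus C)=1-f_\Phi(C)$. This is Positive-Negative Neutrality, since that axiom implies Independence [11, Lemma D.2].
- It is **dictatorial** if it always returns the judgment of one fixed individual.

For nonempty $M\subseteq N$, let $\mathrm{AND}_M(C)=1$ iff $M\subseteq C$, and let $\mathrm{OR}_M(C)=1$ iff $M\cap C\ne\varnothing$. An independent rule is **oligarchic** if there is one $M$ with $f_\Phi=\mathrm{AND}_M$ for all words $\Phi$ of the agenda. An agenda is **Arrovian** if every unanimous independent rule on it is dictatorial.

We use two elementary facts. Self-dual functions with $f\le g$ are equal. Also, by evaluating at singletons,

$$\mathrm{AND}_M=\mathrm{OR}_{M'}\quad\Longrightarrow\quad M=M'\text{ and }|M|=1. \tag{2}$$

**Impossibility frames.** For words $\Phi,\Psi$ of the agenda, write $\Phi<_0\Psi$ if there is a set $\Delta$ of agenda formulas such that $\Delta\cup\{\Phi,\neg\Psi\}$ is minimally inconsistent and $\Delta\cup\{\neg\Phi,\Psi\}$ is consistent. The frame is an *impossibility frame* if the digraph $<_0$ is strongly connected and some minimally inconsistent set has at least three elements. On such a frame, every unanimous neutral rule is dictatorial [11, Theorem 2].

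## 3 A framework for impossibility

This section provides two tools. The first reduces alternating words to shifts. The second decides, from the frame, which rules an agenda such as $\Gamma_1$ admits.

### 3.1 Semantic reduction without symmetry

On Frame 2 with $k$-symmetric $A$, every $V$ satisfies the identity [11, Theorem 1]

$$\Box\Diamond\Box V=(\Box V)-k. \tag{3}$$

Without symmetry, the identity fails for $V=A$. Indeed, $-k$ lies in the right side, whereas membership in the left side would require $A-k\subseteq\Diamond\Box A=-A$. We recover a shift by replacing the innermost $\Box$ with the block

$$\beta=\Diamond^{k}\,\Box^{5k}\,\Diamond^{10k}.$$

**Theorem 1.** *Consider Frame 2 with anchored $A$. Let $V\subseteq G$ and $Z=\beta V$. For every $w\in G$,*

$$w\in\Diamond Z\iff w\in Z\ \text{ or }\ w+k\in Z, \tag{4}$$

$$w\in\Box\Diamond Z\iff w+k\in Z\iff w\in\Diamond Z\ \text{ and }\ w+k\in\Diamond Z. \tag{5}$$

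The block $\beta$ separates the places where truth switches on from those where it switches off. Near each such place, only the offsets $0$ and $k$ matter. The next lemma shows that $\beta$ does not erase all information on a long cycle. Both proofs are in Appendix B.

**Lemma 3.1.** *Consider Frame 2 with anchored $A$.*

1. *If $V$ meets the subgroup generated by $A$, then $\beta V$ meets $H$.*
2. *If $r>11k^2$, then $\beta\{0\}$ does not contain $H$.*

### 3.2 An exact frame-based criterion

Call an agenda *conjunctive* if its words are, up to equivalence, $P_i$ for $i$ in a finite nonempty set $I$, where $P_i$ means $B_i\subseteq V$ and the sets $B_i\subseteq W$ are distinct and nonempty. After tautologies are discarded, $\Gamma_1$ is conjunctive on every finite frame in which $w_0$ has a successor.

**Definition 3.2.** The *signature* of a world $v$ is $E_v=\{i\in I:v\in B_i\}$. A signature is *minimal at $i$* if it is inclusion-minimal among the signatures containing $i$. The index $i$ *branches* if two distinct signatures are minimal at $i$. The *dependence digraph* $D$ on $I$ has an arc $i\to j$ when $j$ belongs to a signature minimal at $i$.

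**Theorem 2.** *The following statements hold for every conjunctive agenda.*

1. *Every unanimous neutral rule is dictatorial if and only if $D$ is weakly connected and some index branches.*
2. *Suppose $|I|\ge2$. Every unanimous independent rule is oligarchic if and only if $D$ is strongly connected. In that case every neutral rule is dictatorial, even without assuming Unanimity.*
3. *Every nonempty coalition defines an oligarchic rule. Hence the agenda is not Arrovian.*

Theorem 2 expresses, in terms of frames, principles due to Dietrich and List [4] and Monjardet [10]. We give a direct proof in Appendix C.

## 4 Classification of cyclic frames

We now apply Theorem 2 to the two settings of [11]. For $0\le c<\gcd(r,k)$, call

$$A_c=(A-c)\cap H$$

a *slice* of $A$. A slice is *irreducible* if it is nonempty and is not a union of $H$-translates of slices with fewer elements. Let $L\le H$ be generated by the sets $A_c-A_c$ for the irreducible slices $A_c$.

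**Theorem 3.** *Let $r>k\ge1$ and $\varnothing\ne A\subseteq G$. Consider Frame 1 with agenda $\Gamma_1$, or Frame 2 with $k$-symmetric $A$ and agenda $\Gamma_2$. The following are equivalent.*

1. *$A+k\ne A$ and $L=H$.*
2. *Every unanimous neutral rule is dictatorial.*
3. *Every neutral rule is dictatorial.*
4. *The unanimous independent rules are exactly the oligarchic rules.*

*If $\gcd(r,k)=1$, condition 1 says that $A\ne G$ and $A-A$ generates $G$.*

**Example 1.** If $r$ is prime, Frame 1 satisfies these conditions exactly when $2\le|A|<r$, whatever $k$ is.

**Example 2.** Let $A=[0,k]$ with $k\le r-2$. On either frame, the conditions hold if and only if $k=1$ or $k\nmid r$. To see this, put $d=\gcd(r,k)$ and note that $A+k\neq A$. The case $d=1$ is immediate. For $d>1$, the only irreducible slice is $\{0,d,\dots,k-d\}$, and its differences generate $H$ exactly when $d<k$.

*Proof of Theorem 3.* Let $P_w$ mean $A+w\subseteq V$. As in [11], we have $\Box^{j+1}p\equiv P_{jk}$ on Frame 1. By (3), we have $(\Box\Diamond)^j\Box p\equiv P_{jk}$ on Frame 2. Thus the agenda is conjunctive with

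$$I=H/K,\qquad K=\{h\in H:A+h=A\}.$$

If $A+k=A$, then $|I|=1$, and majority voting among three individuals refutes conditions 2–4. Assume from now on that $A+k\ne A$, so that $|I|\ge2$.

Regard subsets of $I$ as $K$-invariant subsets of $H$. For $h\in H$ and $0\le c<\gcd(r,k)$,

$$E_{c+h}=\{h'\in H:c+h\in A+h'\}=h-A_c.$$

The root of Frame 1 has empty signature. A signature is minimal at some index exactly when it has a point lying in no signature properly contained in it. This holds exactly when the corresponding slice is irreducible.

Consequently, both ends of each arc of $D$ lie in a set $h-A_c$ with $A_c$ irreducible. Conversely, each such set has a point with arcs to all its points. The differences along arcs therefore generate $L/K$.

The digraph $D$ is invariant under translations of the finite group $H/K$. Hence its weak components and its strong components are both the cosets of $L/K$. If $L=H$, Theorem 2(2) and (3) give conditions 2–4. If $L\neq H$, Theorem 2(1) and (2) refute them.

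Finally, if $\gcd(r,k)=1$, then $H=G$ and $A$ is the only slice. ∎

The main theorem of [11] is phrased in terms of impossibility frames. In the coprime case, we can classify these as well.

**Definition 4.1.** Let $K=\{g\in G:A+g=A\}$. We call $A$ *projective* if the translates of $(G\setminus A)/K$ are the hyperplanes of a projective geometry with point set $G/K$. Here a projective geometry has dimension at least one, and each line has at least three points.

**Theorem 4.** *In either setting of Theorem 3, suppose $\gcd(r,k)=1$. The frame is an impossibility frame if and only if $A\ne G$, the set $A-A$ generates $G$, and $A$ is not projective. Every projective set has $|A|>r/2$.*

The proof is in Appendix D. Under (1), the generator $k$ lies in $A-A$, and $|A|\le k+1\le r/2$. Theorem 4 therefore contains [11, Theorem 3].

**Example 3.** Take Frame 1 with $r=7$, $k=1$ and $A=\{0,1,2,4\}$. The translates of the complement $\{3,5,6\}$ are the lines of the Fano plane. Every neutral rule on $\Gamma_1$ is dictatorial, although the frame is not an impossibility frame.

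## 5 Impossibility without neutrality or symmetry

By Theorem 2(3), neither setting of Theorem 3 is ever Arrovian. To remove Neutrality, we must therefore use other words. Subsection 5.1 does this, and Subsection 5.2 treats asymmetric frames throughout the range (1).

### 5.1 Dictatorship from Unanimity and Independence

Define $\Psi_0=\beta p$, $\Psi_{2j+1}=\Diamond\Psi_{2j}$ and $\Psi_{2j+2}=\Box\Psi_{2j+1}$.

**Theorem 5.**

1. *Consider Frame 2 with $k$-symmetric $A$ and $\gcd(r,k)=1$. Each of $\Gamma_{\rm alt}$ and $\Gamma_{\rm all}$ is Arrovian if and only if $A\ne G$ and $A-A$ generates $G$.*
2. *Consider Frame 2 with anchored $A$ and $r>11k^2$. The agendas $\{\Psi_0,\Psi_1,\Psi_2,\Psi_3\}$, $\{\Psi_j\}_{j\ge0}$ and $\Gamma_{\rm all}$ are Arrovian.*
3. *Consider Frame 1 with anchored $A$, $\gcd(r,k)=1$ and $r>4k$. The agenda $\Gamma_{\rm all}$ is Arrovian.*

An independent rule restricts to every subagenda by keeping the same functions $f_\Phi$. We need two further lemmas. The first is the familiar analysis of the doctrinal paradox; see [5, 13].

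**Lemma 5.1.** *Suppose an agenda contains words $\Phi,\Phi_1,\Phi_2$, and the pair $(\Phi_1,\Phi_2)$ can take all four truth values. Consider a unanimous independent rule. If $\Phi\equiv\Phi_1\vee\Phi_2$, then $f_\Phi=f_{\Phi_1}=f_{\Phi_2}=\mathrm{OR}_M$ for some $M$. If $\Phi\equiv\Phi_1\wedge\Phi_2$, the same holds with $\mathrm{AND}_M$.*

*Proof.* In the first case, consistency gives

$$f_\Phi(C_1\cup C_2)=f_{\Phi_1}(C_1)\vee f_{\Phi_2}(C_2)$$

for all $C_1,C_2\subseteq N$. Taking either coalition empty shows that the three functions coincide. Their common value $f$ preserves unions, so it equals $\mathrm{OR}_M$ for $M=\{t:f(\{t\})=1\}$. This set is nonempty because $f(N)=1$. The second case follows by negating the formulas. ∎

**Lemma 5.2.** *On Frame 2, let $\Delta$ be an Arrovian agenda. Suppose every valuation falsifying all words of $\Delta$ falsifies all words. Then $\Gamma_{\rm all}$ is Arrovian.*

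*Proof.* Take a unanimous independent rule on $\Gamma_{\rm all}$, and let $t$ be its dictator on $\Delta$. For a coalition $C$ with $t\notin C$, give its members the valuation $W$ and everyone else $\varnothing$. The group rejects all words of $\Delta$, and hence all words. Thus $f_\Phi(C)=0$ for every word $\Phi$.

The dual agenda is also Arrovian. Let $t'$ be its dictator. The dual argument gives $f_\Phi(C)=1$ whenever $t'\in C$. Taking $C=\{t'\}$ shows that $t=t'$, and this individual dictates every word. ∎

*Proof of Theorem 5.*

**Part 1.** Suppose $A\neq G$ and $A-A$ generates $G$. Take a unanimous independent rule on $\Gamma_{\rm alt}$. By Theorem 3, all the propositions $P_w$, $w\in G$, are decided by one function $\mathrm{AND}_M$.

There are $a,b\in A$ with $A+a\ne A+b$, since otherwise $A$ would be invariant under $G$. Suppose $|M|\ge2$. Give one member of $M$ the valuation $A+a$, and give everyone else $A+b$. No translate of $A$ lies in both sets, so the group rejects every $P_w$. However, everyone accepts

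$$\Diamond\Box p\equiv\bigvee_{c\in A}P_c,$$

which contradicts Unanimity. Hence $|M|=1$. By (3), every word of $\Gamma_{\rm alt}$ is equivalent to a disjunction of propositions $P_w$, so the rule is dictatorial.

Only the valuation $G$ satisfies all the $P_w$. Lemma 5.2 therefore applies to the dual of $\Gamma_{\rm alt}$, and $\Gamma_{\rm all}$ is Arrovian.

For the converse, first suppose $A=G$. Each word then means either $V=G$ or $V\ne\varnothing$. The possible sets of accepted words form a chain, so majority voting among three individuals is consistent.

Next suppose that $A-A$ generates a proper subgroup $L$. Fix $a\in A$, so that $A\subseteq a+L$. By symmetry, $k\in 2a+L$. Since $k$ generates $G$, it follows that $a\notin L$.

A word with $j$ operators depends only on $V\cap(ja+L)$. Let individual 1 decide the words with $ja\in a+L$, and let individual 2 decide the rest. If their valuations are $V_1$ and $V_2$, the outcome is realized by

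$$(V_1\cap(a+L))\cup(V_2\setminus(a+L)).$$

This rule is unanimous and independent, and different individuals decide $\Box p$ and $\Diamond\Box p$.

**Part 2.** Write $Z=\beta V$. By (5), $\Box\Diamond Z=Z-k$. Hence $\Psi_{2j}$ means $jk\in Z$, and $\Psi_{2j+1}$ means $jk\in\Diamond Z$. Theorem 1 now gives

$$\Psi_{2j+1}\equiv\Psi_{2j}\vee\Psi_{2j+2},\qquad \Psi_{2j+2}\equiv\Psi_{2j+1}\wedge\Psi_{2j+3}. \tag{6}$$

For $V=\{0\}$, Lemma 3.1 shows that $Z$ meets $H$ without containing it. By (4) and (5), the same is true of $\Diamond Z$. As we go around $H$ in steps of $k$, we therefore both enter and leave each of these sets. Translating $V$ by elements of $H$ moves an entry or an exit to any position. Together with the valuations $\varnothing$ and $G$, this shows that every pair $(\Psi_j,\Psi_{j+2})$ takes all four truth values.

Apply Lemma 5.1 to the overlapping triples in (6). All the functions $f_{\Psi_j}$ coincide, and their common value is both an $\mathrm{OR}$ and an $\mathrm{AND}$. By (2), the rule is dictatorial. The two relations with $j=0$ give the same conclusion for the first four words.

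Finally, suppose $V$ falsifies every $\Psi_j$. Then $\beta V$ misses $H$. By Lemma 3.1(1), $V$ misses the subgroup generated by $A$, so it falsifies every word. Lemma 5.2 shows that $\Gamma_{\rm all}$ is Arrovian.

**Part 3.** Let $Q_w$ mean $(A+w)\cap V\ne\varnothing$. Every world of $G$ has exactly one successor. Thus a word with $j+1$ operators is equivalent to $P_{jk}$ if it begins with $\Box$, and to $Q_{jk}$ otherwise. By Theorem 3 and duality, a unanimous independent rule decides all $P_w$ by some $\mathrm{AND}_M$ and all $Q_w$ by some $\mathrm{OR}_{M'}$.

Given $C\subseteq N$, give its members the valuation $[-2k,0]$ and everyone else $[-2k,-1]$. Since $r>4k$, both valuations miss $[1,2k]$. Everyone accepts $P_w$ for $w\in[-2k,-k-1]$ and rejects $Q_w$ for $w\in[1,k]$. Any valuation realizing the outcome therefore contains $[-k,-1]$ and misses $[1,k]$.

Under every valuation with these two properties, $P_{-k}$ and $Q_0$ both hold exactly when $0\in V$. Thus each is accepted by precisely the coalition $C$, and the two receive the same collective verdict. We obtain $\mathrm{AND}_M=\mathrm{OR}_{M'}$, and (2) gives dictatorship. ∎

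### 5.2 Asymmetric frames with $r>3k$

On shorter cycles, Lemma 3.1(2) is unavailable. With Neutrality, we can instead count rational judgments.

**Theorem 6.** *Consider Frame 2 under (1), with no symmetry assumption. Every unanimous neutral rule on $\Gamma_{\rm alt}$ is dictatorial.*

*Proof.* List the words as $\Phi_0=\Box p$, $\Phi_1=\Diamond\Box p$, and so on. Since $0\in A$, both $\Phi_{2j}$ and $\Phi_{2j+2}$ imply $\Phi_{2j+1}$. Profiles using only the valuations $G$ and $\varnothing$ give

$$f_{\Phi_{2j}}\le f_{\Phi_{2j+1}}\ge f_{\Phi_{2j+2}}.$$

By self-duality, all these functions equal one function $f$.

The valuation $A+k$ satisfies $\Phi_1$ but not $\Phi_0$. For $C\subseteq C'$, assign $G$ to $C$, assign $A+k$ to $C'\setminus C$, and assign $\varnothing$ to everyone else. Consistency gives $f(C)\le f(C')$, so $f$ is monotone.

Suppose the rule is not dictatorial. A minimal coalition $C$ with $f(C)=1$ then has at least two members. Split it into nonempty parts $C_1,C_2$, and put $C_3=N\setminus C$. The function $f$ vanishes on each of these three parts. By self-duality, it equals $1$ on the union of any two.

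Consequently, the proposition-wise majority of any three rational judgments is rational. Taking the third judgment from $\varnothing$ or $G$ shows that the possible sets of accepted words are closed under intersection and union.

Put $X_u=[u,u+k-1]$ and $Y_u=[u,u+2k-1]$. Since $A$ is anchored and $r>3k$,

$$\Box Y_u=X_u,\qquad \Diamond X_u=Y_{u-k}.$$

Hence $Y_u$ satisfies $\Phi_{2j}$ exactly when $jk\in X_u$. Also, $X_u\cap X_{u-k+1}=\{u\}$. By taking intersections and unions, we obtain for every $U\subseteq G$ a rational judgment that accepts $\Phi_{2j}$ exactly when $jk\in U$. These $2^r$ judgments are distinct because $k$ generates $G$.

On the other hand, a judgment on $\Gamma_{\rm alt}$ depends only on $\Box V$, and $\Box\{0\}=\Box\varnothing$. There are therefore fewer than $2^r$ rational judgments, a contradiction. ∎

## 6 Concluding Remarks

For the two settings of Nagai and Ono, the boundary of impossibility is now known for all parameters. It is determined by whether $A+k=A$ and by the subgroup that differences within irreducible slices generate. Their agendas always admit oligarchies, but other words of the same language force dictatorship under Unanimity and Independence on the frames of Theorem 5.

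Some questions remain. We have not decided whether symmetry can be dropped under (1) for $\Gamma_2$ itself, since Theorem 6 uses its modal subformulas. We do not claim that the bounds $11k^2$ and $4k$ are optimal. It would also be useful to extend Theorems 4 and 5(1) beyond the coprime case.

## Appendices

Appendix A discusses related work. Appendices B–D contain the deferred proofs.

## A Additional background and related work

**Abstract impossibility and oligarchy.** Dokow and Holzman [6] characterized the abstract agendas on which Unanimity and Independence force dictatorship. Nehring and Puppe [14] treated monotone rules, including the connection between neutral aggregation and closure under majority that underlies the first half of the proof of Theorem 6. Positive-Negative Neutrality corresponds to *unbiasedness* in Dietrich and List [4], who gave tight agenda conditions for dictatorship without assuming Unanimity. Monjardet [10] derived oligarchy theorems on lattices from a dependence relation. Theorem 2 adapts these ideas. Our contribution is to determine which modal frames supply the required structure.

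**Modal agendas.** The frames, the propositions $P_w$, the relation $<_0$, and the idea of trading modal operators for a shift all come from [11]. To our knowledge, its Theorem 3 is the strongest earlier result on these frames.

**Sumsets and filters.** On Frame 2, $\Box$ and $\Diamond$ are an erosion and a dilation in the sense of mathematical morphology. The block $\beta$ is inspired by the alternating filters of that field [16]. Lemma B.1 is an elementary form of the structure theorem for iterated sumsets, due to Nathanson [12] and sharpened by Granville and Walker [7].

## B Proofs of Theorem 1 and Lemma 3.1

Regard $A$ as a set of integers between $0$ and $k$, and let $\Lambda\le\mathbb Z$ be the subgroup it generates. Replace each subset of $G$ by its preimage in $\Lambda$. This operation commutes with $\Box$ and $\Diamond$. In this appendix, $[a,b]$ denotes the elements of $\Lambda$ between $a$ and $b$. All endpoints used below belong to $\Lambda$.

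Let $S_m=A+\dots+A$ with $m$ summands, where $S_0=\{0\}$, and put $\theta=k(k-1)$. Then

$$\Box^mX=\{y:y+S_m\subseteq X\},\qquad \Diamond^mX=X-S_m.$$

**Lemma B.1.** *Let $m\ge k-1$.*

1. *$S_{m+1}=S_m+\{0,k\}$.*
2. *$[\theta,mk-\theta]\subseteq S_m\subseteq[0,mk]$.*
3. *Let $c\in S_m$. If $c+k\notin S_m$, then $c\ge mk-\theta$. If $c-k\notin S_m$, then $c\le\theta$.*

*Proof.* Among $m+1\ge k$ summands from $A$, some nonempty subfamily has sum divisible by $k$. If it has $t$ terms and sum $sk$, then $0\le s\le t$. Replace these terms by $s$ copies of $k$ and $t-s$ zeros. The new representation has a summand in $\{0,k\}$, which proves statement 1.

Iterating gives

$$S_m=S_{k-1}+\{0,k,2k,\dots,mk-\theta\},\qquad S_{k-1}\subseteq[0,\theta]. \tag{7}$$

Statement 3 follows, since the second summand must be maximal in the first case and zero in the second.

The residues of $A$ generate the finite group $\Lambda/k\mathbb Z$, and $0\in A$. Thus every class meets $S_{m'}$ for large $m'$, and by (7) it meets $S_{k-1}$. Given $y\in[\theta,mk-\theta]$, choose $c_0\in S_{k-1}$ congruent to $y$ modulo $k$. Then $y-c_0$ is a multiple of $k$ between $0$ and $mk-\theta$, so $y\in S_m$. The other inclusion in statement 2 is immediate. ∎

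From now on, put

$$m=5k,\qquad Y=\Diamond^{2m}V,\qquad X=\Box^mY,\qquad Z=\Diamond^kX=\beta V.$$

Call $y$ *falling* if $y\in X$ and $y+k\notin X$. Call it *rising* if $y\notin X$ and $y+k\in X$.

**Lemma B.2.** *A falling point and a rising point are more than $k^2+4k$ apart.*

*Proof.* Let $T=[k+2\theta,\ k+mk-2\theta]$. Its endpoints differ by $k^2+4k$. It suffices to show that $y+T$ misses $X$ when $y$ is falling, and lies in $X$ when $y$ is rising.

Suppose $y$ is falling. Choose $c\in S_m$ with $h=y+k+c\notin Y$. Since $y+S_m\subseteq Y$, we have $c+k\notin S_m$. Thus $mk-\theta\le c\le mk$. The set $X$ misses $h-S_m$, and

$$h-S_m\supseteq[h-mk+\theta,\ h-\theta]\supseteq y+T.$$

Suppose $y$ is rising. Choose $c\in S_m$ with $h=y+c\notin Y$. Since $y+k+S_m\subseteq Y$, we have $h+k\in Y$ and $c-k\notin S_m$. Thus $0\le c\le\theta$.

Write $h+k=v-c'$ with $v\in V$ and $c'\in S_{2m}$. Since $h\notin Y$, we have $c'+k\notin S_{2m}$, and so $2mk-\theta\le c'\le2mk$. Using $v=y+k+c+c'$, we obtain

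$$Y\supseteq[v-2mk+\theta,\ v-\theta]\supseteq[y+k+2\theta,\ y+k+2mk-2\theta].$$

The last interval contains $y+T+S_m$. Hence $y+T\subseteq X$. ∎

*Proof of Theorem 1.* By translation invariance, we may take $w=0$. Lemma B.1(1) gives $\Diamond Z=X-S_{k+1}=Z\cup(Z-k)$, which is (4). Since $A+S_m=\{0,k\}+S_m$, it also gives

$$y\in X\text{ and }y+k\in X\quad\Longrightarrow\quad y+A\subseteq X. \tag{8}$$

By Lemma B.2, the interval $J=[0,k^2+k]$ contains no falling point or contains no rising point. Note that $[0,k]+S_k\subseteq J$.

*Case 1: $J$ contains no falling point.* Let $z\in[0,k]\cap Z$, and choose $c\in S_k$ with $z+c\in X$. Then $z+c+k\in X$. By (8), $z+c+A\subseteq X$, so $z+A\subseteq Z$.

Together with (4), this shows that $z\in\Diamond Z\iff z+k\in Z$ for every $z\in[0,k]$. The three conditions in (5) become

$$k+A\subseteq Z,\qquad k\in Z,\qquad \{k,2k\}\subseteq Z.$$

They are equivalent, because $k\in Z$ implies $k+A\subseteq Z$.

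*Case 2: $J$ contains no rising point.* Let $z\in[0,k]$ with $z+k\in Z$, and choose $c\in S_k$ with $z+k+c\in X$. Then $z+c\in X$, and (8) again gives $z+A\subseteq Z$.

Together with (4), this shows that $z\in\Diamond Z\iff z\in Z$ for every $z\in[0,k]$. The three conditions in (5) become

$$A\subseteq Z,\qquad k\in Z,\qquad\{0,k\}\subseteq Z.$$

They are equivalent, because $k\in Z$ implies $A\subseteq Z$. ∎

*Proof of Lemma 3.1.* For statement 1, take $v\in\Lambda$ in the lifted valuation. By Lemma B.1(2), $Y\supseteq[v-10k^2+\theta,\ v-\theta]$. Hence

$$Z\supseteq X\supseteq[v-10k^2+\theta,\ v-5k^2-\theta].$$

The endpoints differ by at least $k$, so this interval contains a multiple of $k$.

For statement 2, the lifted valuation consists of multiples of $r$. All elements of $k+S_{10k}$ lie strictly between $0$ and $r$, so $k\notin Y$. Therefore $X$ misses

$$k-S_{5k}\supseteq[-4k^2,\ 2k-k^2]\supseteq-4k^2+S_k.$$

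Thus $-4k^2\notin Z$, and the residue of $-4k^2$ lies in $H$. ∎

## C Proof of Theorem 2

We describe a judgment by its set of rejected indices. For a valuation $V$, this set is $\bigcup_{v\notin V}E_v$. Rational judgments therefore correspond to unions of signatures, which we call *open sets*. Both $\varnothing$ and $I$ are open.

An open set containing $i$ contains a signature minimal at $i$. This has three consequences.

- **(a)** If $E$ is minimal at $i$, no open proper subset of $E$ contains $i$.
- **(b)** If no arc of $D$ leaves $J\subseteq I$, then $O\cap J$ is open for every open $O$.
- **(c)** Open sets are closed under intersection if and only if no index branches.

For (c), two distinct signatures minimal at $i$ have a non-open intersection by (a). Conversely, a unique signature minimal at $i$ lies in every open set containing $i$.

For an independent rule, put $g_i(C)=1-f_{P_i}(N\setminus C)$. Thus $g_i(C)=1$ means that the group rejects $i$ when exactly the members of $C$ do. An oligarchic rule has $g_i=\mathrm{OR}_M$ for all $i$.

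**Lemma C.1.** *For a unanimous independent rule, $i\to j$ implies $g_i\le g_j$.*

*Proof.* Let $E$ be minimal at $i$ and contain $j$. Let the members of $C$ reject $E$, and let the others reject nothing. The group rejects an open subset of $E$. If this subset contains $i$, it equals $E$ by (a), and so it contains $j$. ∎

**Lemma C.2.** *Suppose some index branches. If a unanimous independent rule has $g_i=g$ for all $i$, then $g=\mathrm{OR}_M$ for some $M$.*

*Proof.* First suppose that $C\subseteq C'$, $g(C)=1$ and $g(C')=0$. Given open sets $O,O'$, let $C$ reject $O\cup O'$, let $C'\setminus C$ reject $O'$, and let the others reject nothing. The group rejects $O\setminus O'$. Open sets are then closed under difference, and hence under intersection, contrary to (c). Thus $g$ is monotone.

Next let $C,C'$ be disjoint with $g(C)=g(C')=0$. Choose distinct signatures $E,E'$ minimal at one index $i$. Let $C$ reject $E$, let $C'$ reject $E'$, and let the others reject nothing. The group rejects an open subset of $E\cap E'$. By (a), this subset omits $i$, so $g(C\cup C')=0$.

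It follows that $g=\mathrm{OR}_M$ for $M=\{t:g(\{t\})=1\}$, which is nonempty by Unanimity. ∎

*Proof of Theorem 2.* Write $O_t$ for the set rejected by individual $t$.

**Part 1.** Suppose $D$ is weakly connected and some index branches. For a unanimous neutral rule, Lemma C.1 and self-duality make all $g_i$ equal. By Lemma C.2 they equal some $\mathrm{OR}_M$, which is self-dual only when $|M|=1$.

If $D$ is not weakly connected, let $J$ be a weak component. By (b), the group may reject $(O_1\cap J)\cup(O_2\setminus J)$. If no index branches, then by (c) it may follow the majority of three individuals. Both rules are unanimous, neutral and non-dictatorial.

**Part 2.** If $D$ is not strongly connected, choose a nonempty proper set $J$ that no arc leaves. By (b), rejecting $O_1\cup(O_2\cap J)$ is a unanimous independent rule. It is not oligarchic.

Now suppose $D$ is strongly connected. If no index branched, no arc would leave any signature. Every signature would then be $\varnothing$ or $I$, and all the sets $B_i$ would coincide. Since $|I|\ge2$, some index branches. Lemmas C.1 and C.2 show that every unanimous independent rule is oligarchic.

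It remains to show that every neutral rule is unanimous in this case. Put $J=\{i:g_i(\varnothing)=1\}$. By self-duality, if everyone rejects $O$, the group rejects the symmetric difference $O\triangle J$. Hence $J$ is open, and so is

$$O\setminus J=(O\cup J)\triangle J$$

for every open $O$. By (a), a signature minimal at an index outside $J$ must avoid $J$. No arc leaves $I\setminus J$, so $J=\varnothing$ or $J=I$.

If $J=I$, open sets are closed under complement, and hence under intersection, contrary to (c). Thus $J=\varnothing$. The rule is unanimous, and Part 1 applies.

**Part 3.** For every nonempty $M$, the set $\bigcup_{t\in M}O_t$ is open. The resulting rule is non-dictatorial when $|M|\ge2$. ∎

## D Proof of Theorem 4

We first translate $<_0$ into the terminology of Appendix C.

**Lemma D.1.** *For distinct indices $u,w$ of a conjunctive agenda, $P_u<_0P_w$ holds if and only if there is an open set $O\ni w$ with the following properties.*

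1. *Every signature inside $O$ that contains $w$ also contains $u$.*
2. *Some signature inside $O$ contains $u$ but not $w$.*

*Proof.* Given $O$, put $\Delta'=\{P_s:s\notin O\}$. The sets $\Delta'\cup\{\neg P_w\}$, $\Delta'\cup\{P_u\}$ and $\Delta'\cup\{\neg P_u,P_w\}$ are consistent, whereas $\Delta'\cup\{P_u,\neg P_w\}$ is not. A minimal $\Delta\subseteq\Delta'$ preserving this inconsistency witnesses $P_u<_0P_w$.

Conversely, let $\Delta$ be a witness. It contains neither $P_u$ nor $\neg P_w$. Since open sets are closed under union, a minimally inconsistent set contains at most one negated word. Thus $\Delta$ contains none. Let $O$ be the largest open set avoiding the indices in $\Delta$. Minimal inconsistency gives $w\in O$ and property 1. Consistency of $\Delta\cup\{\neg P_u,P_w\}$ gives property 2. ∎

We use the following results on finite matroids.

- A family of nonempty, pairwise incomparable sets is the circuit family of a matroid if and only if it satisfies *elimination*: for distinct members $E,E'$ and $u\in E\cap E'$, some member lies in $(E\cup E')\setminus\{u\}$. In a matroid, that member can be chosen to contain any prescribed $w\in E\setminus E'$ [15].
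- The complements of the circuits are the hyperplanes of the dual matroid, and duality preserves connectedness [15].
- A simple matroid with as many hyperplanes as points is modular (Greene [8]). A connected simple modular matroid of rank at least two is a projective geometry (Birkhoff [2]).

*Proof of Theorem 4.* By [11, Theorem 2] and Theorem 3, an impossibility frame has $A\ne G$, and $A-A$ generates $G$. Assume these two conditions.

Put $I=G/K$ and $\bar A=A/K$, so that $|I|\ge2$. The nonempty signatures are the sets $y-\bar A$ for $y\in I$. There are exactly $|I|$ of them, and they all have the same size. Below, "signature" means one of these sets.

*Case 1: the signatures violate elimination.* There are distinct signatures $E,E'$ such that all signatures inside $O=E\cup E'$ share a point. Let $T$ be the intersection of these signatures. Then $\varnothing\ne T\subsetneq O$.

By Lemma D.1, $P_u<_0P_w$ for all $u\in T$ and $w\in O\setminus T$. The differences $w-u$ generate a subgroup containing $O-O$, and hence containing $\bar A-\bar A$. This subgroup is $I$. Since $<_0$ is translation invariant and $I$ is finite, $<_0$ is strongly connected.

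The valuation $A+u$ satisfies $\{P_u,\neg P_w\}$. Hence the minimally inconsistent set witnessing $P_u<_0P_w$ has at least three elements, and the frame is an impossibility frame.

*Case 2: the signatures satisfy elimination.* They are then the circuits of a matroid. Elimination with a prescribed element excludes the configuration in Lemma D.1. No two distinct words are related by $<_0$, so the frame is not an impossibility frame.

It remains to show that Case 2 occurs exactly when $A$ is projective. The map $y\mapsto-y$ carries the complements of the signatures to the translates of $I\setminus\bar A$. If $A$ is projective, these complements are the hyperplanes of a matroid. The signatures are the circuits of its dual, so Case 2 holds.

Conversely, assume Case 2 and consider the dual matroid, which has $|I|$ hyperplanes. It is simple, because every index lies in a signature and any two indices are separated by a signature. It is connected, because $\bar A-\bar A$ generates $I$, so any two indices are joined by a chain of overlapping signatures. By the theorems of Greene and Birkhoff, it is a projective geometry. Thus $A$ is projective.

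Finally, fix a hyperplane $\Pi$ of a projective geometry and a point $z\notin\Pi$. Each line joining $z$ to a point of $\Pi$ has a third point outside $\Pi$, and these third points are distinct. More than half of all points therefore lie outside $\Pi$, which gives $|A|>r/2$. ∎
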